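# The Birthday Blessing of Multiple Causes: Certified Discoveries Under Confounding of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deconfounder adjusts for unobserved confounding by fitting a factor model to many causes. Existing guarantees assume that the confounder is low-dimensional or can be recovered. We assume instead that the causes with no effect are independent draws from an unknown distribution, as in a factor model with random loadings. The confounder may have any dimension, the outcome model is unrestricted, and the fitted factor model may be wrong. We construct a finite-sample confidence bound on the number of spurious discoveries. Suppose $s$ equally strong causes explain a fraction $h^2$ of the variance, the adjustment is accurate, and the sample is large. Then, at confidence $1-\alpha$, the bound certifies all but about $\sqrt{2s\log(1/\alpha)(1-h^2)/h^2}$ of them. No method can improve this constant, and we also find the optimal dependence on the sample size. Thus the false discovery rate can be controlled with full power, while the family-wise error rate cannot. Finally, we give a model check that never sees the outcome and bounds the total error of the effect estimates.

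## 1 Introduction

Consider a geneticist with a thousand discoveries and a skeptical referee. She has scanned a large cohort, adjusted for ancestry with a factor model, and found 1,000 loci that each have correlation 0.02 with a trait. The referee replies that her model may have missed thousands of small confounders, such as villages, families, and diets. Perhaps every locus merely tags one of them. Can she answer without new data?

Wang and Blei (2019) proposed that having many causes should help her. Their *deconfounder* fits a factor model to the causes, checks the fit, and adjusts for the inferred factors. But a good fit does not imply ignorability (Ogburn et al., 2020), and the effects are not identified in general (D'Amour, 2019). Later guarantees assume that the confounder has small dimension or can be recovered, which is just what the referee refuses to grant. Wang and Blei closed by asking for a rigorous model check, and for tests that control the family-wise error rate or the false discovery rate. We answer both questions without restricting the dimension or form of the confounder.

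Here is the idea. The geneticist notices that her 1,000 loci are uncorrelated with one another. If the referee is right, they tag 1,000 different confounders. Each of these explains at least 0.04% of the variance of the trait, so there is room for at most 2,500 of them. But a locus with no effect acquires its confounder by chance. Drawing 1,000 times from 2,500 possibilities without a repeat is a birthday problem, and its probability is below $e^{-199}$. Our method turns this argument into a theorem. It concludes, with 95% confidence, that at least 902 of her loci are causal. It cannot say which ones.

We prove three results.

- **Discoveries can be certified.** An explicit statistic bounds the number of spurious discoveries, at every sample size, whenever the null causes are randomly drawn (Theorem 2).
- **The certificate is optimal.** With $s$ true causes and $n$ individuals, the fraction that cannot be certified has order
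$$\frac1{\sqrt s}+\frac sn\log\frac ns .$$
We find the exact constant when the first term dominates. Any method that controls the family-wise error rate has trivial power (Theorems 5 and 6).
- **The factor model can be checked.** One number, computed from the residual correlations among the causes, bounds the total error of the effect estimates. Its rate is also optimal (Theorems 4, 5 and 7).

**Related work.** This work draws on several lines of research.

*Guarantees with multiple causes.* Grimmer et al. (2023) and Adams and Hansen (2024) study confounders that can be recovered from infinitely many causes. Miao et al. (2023) identify effects when more than half of the confounded causes are null, given an identified factor model of known dimension. Guo et al. (2022) treat sparse linear models with dense low-rank confounding. You et al. (2026) bound the bias from single-cause confounders when shared confounding dominates. To our knowledge, no earlier method certifies discoveries in this setting when the confounder has unrestricted dimension and strength.

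*Multiple testing under confounding.* Wang et al. (2017) assume a linear factor model. Gao and Zhao (2023) are closest to us in their assumptions. They use exchangeable nulls, but need a set of known negative controls. We need none. Our bound inverts an e-value (Vovk and Wang, 2021) in the manner of Goeman and Solari (2011).

*Dependence among causes as evidence.* Janzing and Schölkopf (2018) detect confounding in linear models with random coefficients. Geneticists use correlations between chromosomes to detect non-random mating (Yengo et al., 2018). Psychometricians know that effects of a common factor must be correlated, while its causes need not be (Bollen and Lennox, 1991). We give this observation a distribution-free guarantee.

*Mathematical tools.* The birthday problem also separates finite from infinite exchangeability (Diaconis and Freedman, 1980). Our key inequality is a consequence of a theorem of Lee et al. (2025) on the Lorentzian polynomials of Brändén and Huh (2020).

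**This paper.** Section 2 presents the method and its assumptions. Section 3 develops the theory, and Section 4 concludes. The appendix contains complete proofs.

## 2 Multiple causal inference with a certificate

### 2.1 The deconfounder

There are $n$ individuals and $m$ causes under study. The vector $A_j\in\mathbb R^n$ holds the values of cause $j$, and $\mathbf A$ is the matrix with these columns. The potential outcomes are $Y(\mathbf a)\in\mathbb R^n$, and we observe $Y=Y(\mathbf A)$. Individuals may be dependent and may interfere with one another.

Cause $j$ is *null* if $Y(\mathbf a)$ does not depend on column $j$. The set $\mathcal H_0$ of null causes is fixed and unknown.

The investigator sets aside some further *reference causes*, which need not be null. She fits any factor model to them and infers a substitute confounder. Let $M$ be the orthogonal projection that removes the substitute and any observed covariates.

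Write $[w]=w/\|w\|$, with $[0]=0$. Define
$$y=[MY],\qquad x_j=\pm[MA_j],\qquad r_j=\langle x_j,y\rangle,\qquad \rho_{jk}=\langle x_j,x_k\rangle,$$
where we flip the sign of $x_j$ only if that is needed to make $r_j\ge0$. Let $D$ be the matrix with off-diagonal entries $\rho_{jk}$ and zero diagonal. For a fixed threshold $\tau>0$, the *discoveries* are $R=\{j:r_j\ge\tau\}$. We want to bound $V=|R\cap\mathcal H_0|$, the number of spurious discoveries.

### 2.2 The assumption: Randomly drawn causes

**Assumption 1 (Randomly drawn nulls).** There is a random element $Z$, of which $M$ is a function, such that the columns $(A_j)_{j\in\mathcal H_0}$ are i.i.d. given $Z$, $Y$, and the non-null columns.

The assumption holds in the factor model of Wang and Blei,
$$A_{ij}\sim p(\cdot\mid z_i,\theta_j),\tag{1}$$
when the loadings $\theta_j$ are i.i.d., and the loadings and the assignment noise are independent of the confounders and potential outcomes. Let $Z$ collect the confounders $z_{1:n}$, the potential outcomes, the covariates, and the reference causes. The kernel $p$, the distribution of the loadings, and the dimension of $z_i$ are all arbitrary and unknown.

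We do not assume overlap, sparsity, or that $Z$ can be inferred. A coordinate of $z_i$ may happen to touch only one cause, so single-cause confounders can occur. The non-null causes are unrestricted.

The assumption does exclude an outcome that is tailored to the realized loadings of the null causes. For example, it fails if every cause is created together with a private companion that affects the outcome. Like ignorability, it must be argued from the science. In genetics, it says that loci with no effect pass independently, and by the same mechanism, through a common pedigree.

### 2.3 Certifying discoveries

Suppose a skeptic claims that the spurious discoveries are exactly $I\subseteq R$. Remove from the outcome the discoveries that he concedes,
$$u_I=\Big[\,y-\sum_{l\in R\setminus I}r_lx_l\Big].$$
The evidence against his claim is
$$\Psi(I)=\prod_{\{j,k\}\subseteq I}\Big(1-\rho_{jk}+\langle x_j,u_I\rangle\langle x_k,u_I\rangle\Big),\tag{2}$$
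where the product is over pairs of distinct elements. A pair supplies evidence when it is less correlated than two proxies of $u_I$ would be. The certificate is the size of the largest claim that survives:
$$\bar V=\max\{|I| : I\subseteq R,\ \Psi(I)<1/\alpha\}.\tag{3}$$

**The certified deconfounder (informal version of Theorem 2).** *If the null causes are randomly drawn then, with probability at least $1-\alpha$, at most $\bar V$ discoveries are spurious.*

Computing $\bar V$ requires a search over subsets, but there is also a closed-form certificate. Let $r_*=\min_{j\in R}r_j$, let $\rho_*=\max_{j\ne k\in R}|\rho_{jk}|$, and let $\Lambda$ be the largest eigenvalue of $D_{RR}$. Put $\ell=r_*^2-(r_*^2+\rho_*)^2$ and
$$\bar V_0=1+\frac\Lambda\ell+\sqrt{\frac{2\log(1/\alpha)}\ell}.\tag{4}$$
If $\ell\le0$ or $|R|\le1$, set $\bar V_0=|R|$.

**Example.** The geneticist has 1,000 discoveries with $r_j=0.02$, and $\alpha=0.05$. If they are exactly uncorrelated then a set of size $v$ has
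$$\Psi(I)=\Big(1+\frac{0.0004}{0.6+0.0004\,v}\Big)^{\binom v2},$$
which gives $\bar V=98$. Suppose instead that $\rho_*\le0.0025$ and $\Lambda\le0.03$, about what sampling noise would produce with five million individuals. Then (4) gives $\bar V_0<202$.

### 2.4 Checking the factor model

We now turn to estimation, where every cause may have an effect. Let $Y^{(j)}$ be the potential outcome when column $j$ is set to zero and the other columns keep their observed values. The estimate and its target are
$$\hat\beta_j=\frac{\langle MA_j,Y\rangle}{\|MA_j\|^2},\qquad \beta_j=\frac{\langle MA_j,Y-Y^{(j)}\rangle}{\|MA_j\|^2}.$$
In a linear model, $\beta_j$ is the causal coefficient. For a binary cause without interference, when $M$ only centers, it is the average effect on the treated. We measure the error in standardized units,
$$B_j=|\hat\beta_j-\beta_j|\,\frac{\|MA_j\|}{\|MY^{(j)}\|}=\big|\langle x_j,[MY^{(j)}]\rangle\big|.\tag{5}$$
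The last expression is the definition when a denominator vanishes.

**Assumption 2 (Randomly drawn causes).** There is a random element $Z$, of which $M$ is a function, such that $A_1,\dots,A_m$ are i.i.d. given $Z$, and $A_j\perp Y^{(j)}\mid Z,A_{-j}$ for each $j$.

This assumption also holds in model (1) under the conditions above. It lets the effect of a cause depend on its loading. The check is the value of a semidefinite program,
$$\kappa=\max\{\operatorname{tr}(DC) : C\succeq0,\ C_{jj}\le1\text{ for all }j\}\ \le\ m\,\lambda_{\max}(D).\tag{6}$$
It does not depend on the signs of the $x_j$, so it can be computed before seeing any outcome. Theorem 4 shows that the *sum* of all $m$ errors is of order at most $\sqrt{1+\kappa}$.

> **Algorithm 1: The certified deconfounder**
>
> 1. Fit any factor model to the reference causes and form $M$.
> 2. Compute $\kappa$ and report it with the estimates $\hat\beta_j$.
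> 3. Form the discoveries $R$ and compute $\bar V$ (or $\bar V_0$).
> 4. To control the false discovery rate at level $q>\alpha$, report $R$ if $\bar V\le(q-\alpha)|R|$. Otherwise report no discoveries.

### 2.5 A conversation with the reader

**What if my factor model is wrong?** The certificate remains valid. A missed confounder makes the spurious discoveries correlated, and $\bar V$ grows. The quality of the model matters only for power.

**Why do the impossibility results not apply?** They show that effects are not identified, and we agree. Theorem 6(c) says that no single cause can be certified. The certificate is a statement about most members of a large set.

**Why do I need reference causes?** Fitting the factors to the causes under study makes their residuals negatively correlated, and this manufactures evidence. For the same reason, one must not prune correlated discoveries before computing $\Psi$.

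**What if the null causes are not exactly i.i.d.?** Causes that are dependent within blocks can be merged. The proof of Theorem 2 is unchanged if $A_j$ is a block and $x_j$ comes from its most associated member. Causes with unequal distributions are covered by Corollary 3.

## 3 Theory

We first show that the certificates are valid. We then show that they are small when the factor model is good, and that no valid method does better.

### 3.1 Validity of the certificates

The validity results rest on one inequality.

**Lemma 1 (Birthday inequality).** *If $X_1,\dots,X_v$ are i.i.d. in the unit ball of $\mathbb R^n$, then*
$$\mathbb E\prod_{j<k}\big(1-\langle X_j,X_k\rangle\big)\le1 .$$

*Proof sketch.* The kernel $1-\langle x,x'\rangle$ is nonnegative and has at most one positive eigenvalue. By Lee et al. (2025, Theorem 3.1 and equation (4.1)), the expectation obeys an Alexandrov–Fenchel inequality. Placing a point at the origin shows that it is log-concave in $v$, and it equals one at $v=0$ and $v=1$. Appendix A gives a self-contained proof.

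**Theorem 2 (Spurious discoveries).** *Under Assumption 1, for all $n$ and $m$,*
$$\mathbb E\,\Psi(R\cap\mathcal H_0)\le1,\qquad P(V>\bar V)\le\alpha,\qquad P(V>\bar V_0)\le\alpha .$$
*Algorithm 1 has false discovery rate at most $q$.*

*Proof sketch.* Condition on everything except the null causes. Apply Lemma 1 to the parts of the null discoveries that are orthogonal to $u_{R\cap\mathcal H_0}$. See Appendix B.

The theorem admits a sensitivity analysis in the style of Rosenbaum (2002).

**Corollary 3 (Unequal distributions).** *Weaken Assumption 1 so that the null columns are conditionally independent, with laws satisfying $Q_j\le\Gamma Q_k$ for all $j,k\in\mathcal H_0$. With probability at least $1-2\alpha$,*
$$V\le\max\{v : F_v(\bar V)>\alpha\},$$
*where $F_v$ is the distribution function of* $\mathrm{Binomial}(v,1/\Gamma)$.

The condition holds in model (1) when the distributions of the loadings are within a factor $\Gamma$ of one another. The bound is about $\Gamma\bar V$, however many causes there are.

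**Theorem 4 (The model check).** *Under Assumption 2, for all $n$ and $m$,*
$$\mathbb E\left[\frac{\sum_{j=1}^mB_j}{\sqrt{1+\kappa}}\right]\le14 .$$
*Hence $\frac1m\sum_jB_j\le14\sqrt{1+\kappa}/(\alpha m)$ with probability at least $1-\alpha$.*

*Proof sketch.* Consider the direction that is most correlated, on average, with a freshly drawn cause. No outcome is more confounded than this direction. If its correlation is large, Lemma 1 forces $\kappa$ to be large. See Appendix C.

### 3.2 Size of the certificates

To study power we specialize to a model. Let
$$A_j=F_j+G_j,\qquad Y=\sum_{j\in S}\beta_jA_j+Y_0.\tag{7}$$
The noise vectors $G_j$ are i.i.d. $N(0,I_n)$ and independent of $(F_{1:m},Y_0,M)$. The confounded parts $F_j$ and the baseline outcome $Y_0$ may depend on each other in any way. The projection $M$ has nonrandom rank $d\ge n/2$.

We say that the substitute has *accuracy* $\delta$ if $\max_j\|MF_j\|\le\delta\sqrt d$ with probability tending to one. For an effect size $b$ and a residual variance $\sigma^2$, define
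$$v_1=\frac\sigma b\sqrt{2\log(1/\alpha)},\qquad v_2=\frac{s^2}n\log\frac ns .$$

**Theorem 5 (Power).** *Consider model (7), with $\alpha$ fixed.*

*(a) Let $|S|=s\to\infty$, with $b\le|\beta_j|\le C_0b$ on $S$ and $\sum_j\beta_j^2\to h^2\in(0,1)$. Let $\|MY_0\|^2/d\to\sigma^2=1-h^2$ in probability. Suppose that $s\log m=o(n)$, $\delta=o(b)$, and $\tau=b/2$. Then for every $\epsilon>0$ there is a constant $K$ such that, with probability tending to one,*
$$R=S,\qquad \bar V\le\max\{(1+\epsilon)v_1,\ Kv_2\},\qquad \bar V_0=o(s).$$

*(b) If $m\to\infty$, $m\le n$, and $\delta\to0$ then, with probability tending to one,*
$$\sqrt{1+\kappa}/m\le C\big(m^{-1}+(mn)^{-1/4}+\delta\big).$$

*(c) Suppose $F_j=L\theta_j$, where $L$ is any $n\times k$ matrix, $k$ is fixed, and the loadings are i.i.d. from a fixed bounded distribution with $\mathbb E\,\theta_j\theta_j^\top=I$. Let $M$ remove the top $k$ left singular vectors of $m_0\to\infty$ reference causes from the same model. Then the accuracy is $\delta=O(n^{-1/2}+m_0^{-1/2})$.*

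*Proof sketch.* For sets of size $v\ge Kv_2$, the sampling noise in the $\rho_{jk}$ is uniformly small. When $v=o(s)$, this gives $2\log\Psi(I)\gtrsim v^2b^2/\sigma^2$ with a constant near one. See Appendix D.

So principal components suffice once $m_0\gg s$, whether the factors are strong or weak. The condition $n\gg s\log m$ is the usual scaling for finding effects of size $s^{-1/2}$ without confounding.

### 3.3 Optimality of the certificates

Fix $h^2\in(0,1)$, put $\sigma^2=1-h^2$ and $b=h/\sqrt s$, and let $m\ge2s$. Let $P_S$ be the model with no confounding at all. In it $M=I$, the causes are independent standard Gaussian vectors, and
$$Y=b\sum_{j\in S}A_j+\sqrt{1-|S|b^2}\;\varepsilon,\qquad\varepsilon\sim N(0,I_n).$$
Call a statistic $\hat s$ *valid* if $P(\hat s>m-|\mathcal H_0|)\le\alpha$ in every model that satisfies Assumption 1. Any method that bounds its spurious discoveries yields one; ours is $\hat s=|R|-\bar V$. The chance of certifying all but $v$ of the true causes is
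$$\pi(v)=\min\{P_S(\hat s\ge|S|-v) : s\le|S|\le s+3v\}.$$

**Theorem 6 (Limits of testing).** *In (a) and (b), let $\hat s$ be valid and let $s\to\infty$.*

*(a) For every $c>0$ and any sample sizes, $\limsup\pi(c\sigma/b)\le\alpha e^{c^2/2}$.*

*(b) If $s=o(n)$ and $v_2\to\infty$, then for every $\epsilon>0$ there is a $c>0$ with $\limsup\pi(cv_2)\le\alpha+\epsilon$.*

*(c) Suppose a selected set $\hat R$ has $P(\hat R\cap\mathcal H_0\ne\emptyset)\le\alpha$ in every model that satisfies Assumption 1. Then for every $n$, the average of $\mathbb E_S|\hat R\cap S|/s$ over sets $S$ of size $s$ is at most $e\alpha$.*

*Proof sketch.* For (a) and (c), null causes copy confounders chosen at random. Unless two of them make the same choice, the data are exactly those of a causal model. For (b), many nulls share one weak confounder that sampling noise conceals. See Appendix E.

The bound in (a) is below one exactly when $c\sigma/b<v_1$. Theorems 5 and 6 therefore show that the optimal shortfall has order $v_1+v_2$. When also $n\gg s^{3/2}\log s$, the smallest certifiable false discovery proportion is
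$$(1+o(1))\sqrt{\frac{2\log(1/\alpha)\,(1-h^2)}{h^2\,s}}.\tag{8}$$
It shrinks as the number of true causes grows, even though each cause becomes weaker.

**Theorem 7 (Limits of checking).** *Let $m\to\infty$ with $m\le n$, and let $M=I$. Take any estimator $\tilde\beta$, with errors $\tilde B_j$ standardized as in (5). Take any statistic $\tilde r$ such that $P(\frac1m\sum_j\tilde B_j>\tilde r)\le\alpha$ in every model that satisfies Assumption 2. Then there is a $c>0$, depending only on $\alpha$, such that*
$$\limsup P_\emptyset\big(\tilde r\le c\,(m^{-1}+(mn)^{-1/4})\big)\le4\alpha .$$

This matches Theorem 5(b) with $\delta=0$. The proof is in Appendix F.

## 4 Discussion

A well-fitting factor model does not rule out confounding. But when causes are randomly drawn, confounding cannot produce many discoveries without making them correlated. This fact yields a rigorous model check and control of the false discovery rate. Equation (8) measures how much the multiplicity of causes is worth.

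Several questions remain. The optimal certificate is combinatorial; how close can a polynomial-time method come? Validity is distribution-free, but our power analysis uses Gaussian noise and linear effects; how far does it extend? Finally, this paper is theoretical. How large a $\Gamma$ do real genetic studies require?

# Appendix

## A Proof of Lemma 1

We prove the case of Lee et al. (2025, Theorem 3.1) that we need, using the Bochner method of Shenfeld and van Handel (2019).

The integrand is bounded and continuous. By weak approximation, we may assume that the law is supported on a finite subset $\Omega$ of the open unit ball, that $0\in\Omega$, and that every point of $\Omega$ has positive mass. Then $W(x,x')=1-\langle x,x'\rangle$ is positive on $\Omega^2$. For weights $\mu\in(0,\infty)^\Omega$, define the homogeneous polynomial
$$p_v(\mu)=\sum_{x_1,\dots,x_v\in\Omega}\ \prod_{j<k}W(x_j,x_k)\prod_j\mu_{x_j}.$$

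We use the reverse Cauchy–Schwarz inequality. If a symmetric matrix $H$ has exactly one positive eigenvalue and $\mu^\top H\mu>0$, then
$$(f^\top Hf)(\mu^\top H\mu)\le(f^\top H\mu)^2\quad\text{for all }f.\tag{9}$$
Otherwise $H$ would be positive definite on the plane spanned by $f$ and $\mu$.

*Claim.* For $v\ge2$ and all positive $\mu$, the Hessian $H=\nabla^2p_v(\mu)$ has exactly one positive eigenvalue.

For $v=2$ we have $H=2W$. This matrix has positive entries, and it is a rank-one matrix minus a positive semidefinite one. So the claim holds.

Let $v\ge3$. For $z\in\Omega$,
$$\partial_zp_v(\mu)=v\,p_{v-1}\big((W(z,x)\mu_x)_{x\in\Omega}\big).$$
Thus $H_z=\nabla^2\partial_zp_v(\mu)$ is congruent to a Hessian of $p_{v-1}$ at positive weights. By induction it has exactly one positive eigenvalue. Euler's identity gives
$$\sum_z\mu_zH_z=(v-2)H,\qquad f^\top H_z\mu=(v-2)(Hf)_z .$$
Apply (9) to each $H_z$, and sum with weights $\mu_z$:
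$$f^\top Hf\le\sum_z\frac{\mu_z}{(H\mu)_z}(Hf)_z^2 .$$
Let $\Delta=\operatorname{diag}(\mu_z/(H\mu)_z)$ and $K=\Delta^{1/2}H\Delta^{1/2}$. The last display says that $K\preceq K^2$, so every positive eigenvalue of $K$ is at least one. But $K$ has positive entries, and the positive vector $\Delta^{-1/2}\mu$ is an eigenvector with eigenvalue one. By Perron–Frobenius, one is the largest eigenvalue and it is simple. This proves the claim.

Now let $\mu$ be the law of $X_1$, and let $f$ be the indicator of the origin. Since $W(0,\cdot)=1$, the numbers $\mu^\top H\mu$, $f^\top H\mu$, and $f^\top Hf$ equal $v(v-1)$ times $p_v$, $p_{v-1}$, and $p_{v-2}$. So (9) gives $p_vp_{v-2}\le p_{v-1}^2$. The ratios $p_v/p_{v-1}$ are therefore nonincreasing, and $p_0=p_1=1$. Hence $p_v\le1$. ∎

## B Proofs of Theorem 2 and Corollary 3

**Theorem 2.** Condition on $Z$, $Y$, and the non-null columns. Let $I=R\cap\mathcal H_0$. The set $R\setminus I$ consists of the non-null discoveries, so the conditioning fixes $u=u_I$. The vectors
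$$X_j=\mathbf 1\{r_j\ge\tau\}\,\big(x_j-\langle x_j,u\rangle u\big),\qquad j\in\mathcal H_0,$$
are i.i.d. in the unit ball. Moreover $\prod_{j<k}(1-\langle X_j,X_k\rangle)=\Psi(I)$. Lemma 1 gives $\mathbb E\,\Psi(I)\le1$. By Markov's inequality, $\Psi(I)<1/\alpha$ with probability at least $1-\alpha$, and then $V\le\bar V$.

The same argument applies with $u=y$. So with probability at least $1-\alpha$,
$$\sum_{j\ne k\in I}\log(1-\rho_{jk}+r_jr_k)<2\log(1/\alpha).$$
Suppose $\ell>0$. Then $\rho_*<r_*-r_*^2\le1/4$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, each term is at least $\log(1+r_*^2-\rho_{jk})\ge\ell-\rho_{jk}$. Also $\sum_{j\ne k\in I}\rho_{jk}\le\Lambda V$. Therefore
$$\ell V(V-1)-\Lambda V<2\log(1/\alpha),$$
which implies $V\le\bar V_0$.

When the certificate holds, the false discovery proportion of Algorithm 1 is at most $q-\alpha$. Its expectation is therefore at most $q$. ∎

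**Corollary 3.** Condition as above. Let $q_j$ be the density of $Q_j$ with respect to a common measure, and let $\underline q=\min_kq_k$. Independently mark each null $j$ with probability $\underline q(A_j)/q_j(A_j)\ge1/\Gamma$. Let $V'$ be the number of marked discoveries.

Given the marks and the unmarked columns, the marked columns are i.i.d. with density proportional to $\underline q$. The previous proof, applied to the marked set, gives $P(V'>\bar V)\le\alpha$. Given all the columns, $V'$ stochastically dominates $\mathrm{Binomial}(V,1/\Gamma)$, so $P(F_V(V')\le\alpha)\le\alpha$. Outside these two events, $F_V(\bar V)\ge F_V(V')>\alpha$. ∎

## C Proof of Theorem 4

Condition on $Z$ throughout. Let
$$c=\max_{\|w\|=1}\mathbb E\,|\langle[MA_1],w\rangle|,$$
and let $w$ attain the maximum. Let $\kappa_{-j}\le\kappa$ be the check computed without cause $j$. By Assumption 2, $\mathbb E[B_j\mid A_{-j},Y^{(j)}]\le c$. Put $\Phi=\mathbb E(1+\kappa_{-m})^{-1/2}$ and $t=(m-1)c$. Then
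$$\mathbb E\sum_j\frac{B_j}{\sqrt{1+\kappa}}\le\sum_j\mathbb E\frac{B_j}{\sqrt{1+\kappa_{-j}}}\le mc\,\Phi\le1+t\Phi .$$
It remains to show that $t\Phi\le13$. We may assume $t\ge1$.

For $j<m$, now choose the sign of $x_j$ so that $c_j=\langle x_j,w\rangle\ge0$, and define $\rho_{jk}$ with these signs. Let $T=\sum_{j<m}c_j$. In (6), take $C$ to be the all-ones matrix, and then the Gram matrix of the $x_j$. This shows that the sums over $j\ne k<m$ satisfy
$$\sum\rho_{jk}\le\kappa_{-m},\qquad\sum\rho_{jk}^2\le\kappa_{-m}.$$
For $a\in[0,1]$ and $|\rho|\le1$,
$$\log\Big(1+\frac{a-\rho}2\Big)\ge\log\Big(1+\frac a3\Big)+\log\Big(1-\frac\rho2\Big)\ge\frac{2a}7-\frac\rho2-\frac{\rho^2}5 .$$
Apply Lemma 1 to $X_j=(x_j-c_jw)/\sqrt2$, and use $\sum_{j\ne k}c_jc_k\ge T^2-T$. We obtain
$$\mathbb E\exp\Big(\frac{T^2-T}7-\frac7{20}\kappa_{-m}\Big)\le1 .$$
By Markov's inequality,
$$P(T>t/2,\ \kappa_{-m}\le t^2/20)\le e^{-t^2/55+t/14}.$$
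The variable $T$ is a sum of independent $[0,1]$ variables with total mean $t$, so $P(T\le t/2)\le e^{-t/8}$ by Chernoff's bound. Hence
$$t\Phi\le\sqrt{20}+te^{-t/8}+te^{-t^2/55+t/14}\le4.5+3+5 .\qquad∎$$

## D Proof of Theorem 5

Condition on $(F_{1:m},Y_0,M)$ and identify the range of $M$ with $\mathbb R^d$. Write $a_j=MA_j/\sqrt d=f_j+g_j$, where $\|f_j\|\le\delta$ and the $g_j$ are i.i.d. $N(0,I_d/d)$. Let $g_I$ be the matrix with columns $g_j$, $j\in I$. For a fixed set $I$, with probability at least $1-2e^{-t}$,
$$\|g_I^\top g_I-\mathrm{Id}\|\le C\max(\omega,\omega^2),\qquad\omega=\sqrt{(|I|+t)/d}\tag{10}$$
(Vershynin, 2018, Theorem 4.6.1). All statements below hold with probability tending to one, uniformly over indices and subsets. The constants $C$ do not depend on $K$.

**Part (a).** Note that $b\asymp s^{-1/2}$ and $\eta:=\sqrt{(\log m)/n}=o(b)$. By flipping signs, assume that $\beta_j>0$ on $S$. Put $\beta_j=0$ off $S$.

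*The discoveries.* Apply (10) to all pairs with $t=3\log m$, and use Gaussian tail bounds. This gives
$$\|g_j\|^2=1+O(\eta),\qquad\langle g_j,g_k\rangle=O(\eta)\ \ (j\ne k),\qquad\langle f_j,g_k\rangle=O(\delta\eta).$$
Let $\tilde y=MY/\sqrt d$. It is the sum of the Gaussian vector $\sum\beta_lg_l$, the fixed vector $MY_0/\sqrt d$, and a vector of norm at most $C_0sb\delta=o(1)$. So $\|\tilde y\|\to1$. Since $\tilde y-\beta_jg_j$ is independent of $g_j$,
$$\langle a_j,\tilde y\rangle=\beta_j\|g_j\|^2+O(\eta+\delta).$$
Hence $r_j=(1+o(1))\beta_j$ on $S$, and $r_j=o(b)$ off $S$. Thus $R=S$.

*Their correlations.* Restrict $D$ to $S$ and write $D=D'+D''$, where $D'_{jk}=\langle g_j,g_k\rangle/(\|a_j\|\|a_k\|)$ for $j\ne k$ and $D'_{jj}=0$. The entries of $D'$ are $o(b)$, and those of $D''$ are $O(\delta^2+\delta\eta)=o(b^2)$.

Apply (10) to every $I\subseteq S$ of size $v$, with $t=2v\log(es/v)$. The failure probabilities sum to at most $2\sum_{v=1}^s(es/v)^{-v}\to0$. Removing the diagonal at most doubles the norm, so
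$$\|D'_{II}\|\le C\sqrt{v\log(es/v)/n}\qquad\text{for all }I\subseteq S.\tag{11}$$
In particular, $\|D'\|\le C\sqrt{s/n}$ and $\|D\|=o(1)$. Thus $\Lambda=o(1)$ and $\ell\ge(1-o(1))b^2$, which gives $\bar V_0=o(s)$.

*The evidence.* Let $K\ge1$, and take $I\subseteq S$ of size $v\ge\max\{(1+\epsilon)v_1,Kv_2\}$. For large $s$ we have $v\ge Ks^2/n$ and $\log(es/v)\le2\log(n/s)$. So (11) gives
$$\|D'\|\le CK^{-1/2}b\sqrt v,\qquad\sum_{j\ne k\in I}\rho_{jk}\le\big(CK^{-1/2}+o(1)\big)v^2b^2 .\tag{12}$$
Let $J=S\setminus I$ and $z=y-\sum_{l\in J}r_lx_l$. Then
$$\|z\|^2=1-\sum_{l\in J}r_l^2+r_J^\top D_{JJ}r_J=\sigma^2+\sum_{j\in I}\beta_j^2+o(1).$$
For $j\in I$,
$$\langle x_j,z\rangle=(1+o(1))\beta_j-(D'_{IJ}r_J)_j ,$$
and $\|D'_{IJ}r_J\|\le C\|D'\|$. Put $t_j=\langle x_j,u_I\rangle$. By (12) and Cauchy–Schwarz,
$$\sum_{j\in I}t_j\ge\big(1-CK^{-1/2}-o(1)\big)\frac{vb}{\|z\|},\qquad\sum_{j\in I}t_j^2\le Cvb^2,\qquad\max_j|t_j|=o(1).$$
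Using $\log(1+t)\ge t-t^2$,
$$2\log\Psi(I)\ge\Big(\sum t_j\Big)^2-\sum_{j\ne k}\rho_{jk}-\sum t_j^2-2\Big(\sum t_j^2\Big)^2-2\sum_{j\ne k}\rho_{jk}^2 .$$
The last three terms are $o(v^2b^2)$. So for large $K$,
$$2\log\Psi(I)\ge\big(1-CK^{-1/2}-o(1)\big)\frac{v^2b^2}{\|z\|^2}.$$
Choose $K$ so that $(1-CK^{-1/2})(1+\epsilon)^2>1$. If $v\le s^{3/4}$ then $\|z\|^2\to\sigma^2$, and the right side exceeds $2\log(1/\alpha)$. If $v>s^{3/4}$, the right side tends to infinity. In both cases $\Psi(I)\ge1/\alpha$, which proves the bound on $\bar V$.

**Part (b).** Let $f$ and $g$ be the matrices with all $m$ columns. By (10), $\|g^\top g-\mathrm{Id}\|\le C\sqrt{m/n}$. Also $\|f\|^2\le m\delta^2$. The projection of $g$ onto the column space of $f$ is a Gaussian matrix with at most $m$ rows, so
$$\|f^\top g\|\le C\sqrt{m\delta^2}\sqrt{m/n}\le C(m\delta^2+m/n).$$
Since $\min_j\|a_j\|\ge1/2$, we get $\|D\|\le C(\sqrt{m/n}+m\delta^2)$. Now use $\kappa\le m\|D\|$.

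**Part (c).** The matrix of reference causes is $L\Theta^\top+G$. Multiplying it by $M$ leaves a matrix whose norm is its $(k+1)$st singular value, which is at most $\|G\|$. So $\|ML\Theta^\top\|\le2\|G\|\le C(\sqrt n+\sqrt{m_0})$. By the law of large numbers, the smallest singular value of $\Theta$ is at least $\sqrt{m_0}/2$. Hence $\|ML\|/\sqrt d\le C(m_0^{-1/2}+n^{-1/2})$. The loadings are bounded, so the claim follows. ∎

## E Proof of Theorem 6

A *fresh* column is a standard Gaussian vector independent of everything else.

**Part (a).** Put $v=c\sigma/b$ and $N=\lfloor\sigma^2/b^2\rfloor$. Fix $c'\in(c,2c)$ and a set $S$ of size $s$. Let the columns $A_j$ for $j\in S$, the confounders $Z_1,\dots,Z_N$, and $\varepsilon$ be fresh. Set
$$Y(\mathbf a)=b\sum_{j\in S}a_j+b\sum_{l=1}^NZ_l+\sqrt{\sigma^2-Nb^2}\,\varepsilon .$$
Each $j\notin S$ independently joins a set $T$ with probability $c'\sqrt N/(m-s)$. If it joins, $A_j$ equals a uniformly chosen $Z_l$. Otherwise $A_j$ is fresh. Assumption 1 holds with $\mathcal H_0=S^c$.

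We have $|T|/\sqrt N\to c'$ in probability. Given $T$, the choices are distinct with probability $\prod_{i<|T|}(1-i/N)$. So the event that the choices are distinct and $v<|T|\le3v$ has probability tending to $e^{-c'^2/2}$.

Given $T$ and any such choices, the data have law exactly $P_{S\cup T}$. Moreover, $\hat s\ge|S\cup T|-v$ implies $\hat s>s$. Validity therefore gives
$$\alpha\ge\big(e^{-c'^2/2}-o(1)\big)\,\pi(v).$$
Let $c'\downarrow c$.

**Part (c).** Draw a uniform set $S_0$ of size $s-1$, with fresh columns. Let $Y(\mathbf a)=b\sum_{j\in S_0}a_j+bZ+\sigma\varepsilon$, with $Z$ and $\varepsilon$ fresh. Each remaining column independently equals $Z$ with probability $1/(m-s+1)$, and is otherwise fresh. Assumption 1 holds for each $S_0$.

With probability at least $1/e$, exactly one column $j$ equals $Z$. On this event, $S=S_0\cup\{j\}$ is uniform. Given $S$, the data have law $P_S$, and $j$ is uniform in $S$ and independent of the data. So the probability of selecting the null $j$ is at least $1/e$ times the average power. This probability is at most $\alpha$.

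**Part (b).** We use the second-moment method for spiked covariances, as in Berthet and Rigollet (2013). Compare $n$ draws with covariance $\Sigma$ to $n$ draws with covariance $\Sigma+ww^\top$, both Gaussian with the same means. Suppose $w$ is random, with $w^\top\Sigma^{-1}w\le1/2$. If $w'$ is an independent copy, a Gaussian integral gives
$$1+\chi^2=\mathbb E\big(1-(w^\top\Sigma^{-1}w')^2\big)^{-n/2}\le\mathbb E\exp\big(n(w^\top\Sigma^{-1}w')^2\big).\tag{13}$$
Also, if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\nu/2}$ for all $\lambda$, then integrating over a Gaussian $\lambda$ gives
$$\mathbb Ee^{\mu X^2}\le(1-2\mu\nu)^{-1/2}\qquad\text{for }0\le2\mu\nu<1.\tag{14}$$

*The confounded model.* Put $v=cv_2$, $\zeta=2v/s\to0$, and $\gamma=2b^2/\sigma^2$. Draw a uniform set $S$ of size $s$. For each individual independently, draw $Y\sim N(0,1)$. Given $Y$, draw a scalar $U$ and the causes $A_S$ jointly Gaussian, with every mean equal to $bY$ and covariance
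$$\begin{pmatrix}\gamma-b^2&-(b^2+\gamma\zeta)\mathbf 1^\top\\-(b^2+\gamma\zeta)\mathbf 1&\ \mathrm{Id}-(b^2-\gamma\zeta^2)\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
This matrix is positive definite for large $s$, because its lower block is and the Schur complement is $b^2(\sigma^{-2}+o(1))$.

Each $j\notin S$ independently joins $T$ with probability $2v/(m-s)$. Its column is fresh, plus the vector of $U$'s if $j\in T$. Define $Y(\mathbf a)=Y+b\sum_{j\in S}(a_j-A_j)$. For each $S$, Assumption 1 holds with $\mathcal H_0=S^c$.

*Comparison with the causal model.* Condition on $S'=S\cup T$, and let $t=|T|$. With probability tending to one, $|t-2v|\le v^{2/3}$; assume this. The set $T$ is uniform among the subsets of $S'$ of size $t$.

Under $P_{S'}$, the causes in $S'$ have conditional mean $bY\mathbf 1$ and covariance $\Sigma=\mathrm{Id}-b^2\mathbf 1\mathbf 1^\top$. In the confounded model they have the same mean and covariance $\Sigma+ww^\top$, where $w=\sqrt\gamma\,(\mathbf 1_T-\zeta\mathbf 1_S)$. The other columns are fresh in both models. Also $w^\top\Sigma^{-1}w=O(v/s)\to0$.

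With $p=t/(s+t)$, we have
$$w/\sqrt\gamma=(1+\zeta)(\mathbf 1_T-p\mathbf 1)+\frac{t-2v}{s+t}\mathbf 1 .$$
Let $H=|T\cap T'|$, where $T'$ is an independent copy of $T$. Then
$$w^\top\Sigma^{-1}w'=\gamma(1+\zeta)^2(H-tp)+O(\gamma v^{4/3}/s).$$
The remainder is negligible, since $n\gamma^2v^{8/3}/s^2=O\big((v/s)^{5/3}\log(n/s)\big)\to0$. So (13) gives
$$1+\chi^2\le(1+o(1))\,\mathbb E\exp\big(3n\gamma^2(H-tp)^2\big).$$

The moment generating function of the hypergeometric variable $H$ is at most that of $\mathrm{Binomial}(t,p)$ (Hoeffding, 1963, Theorem 4). A centered $\mathrm{Bernoulli}(p)$ variable has log moment generating function at most $\lambda^2(1-2p)/(4\log\frac{1-p}p)$ (Kearns and Saul, 1998). Since $p\to0$, (14) applies to $H-tp$ with $\nu=t/\log(1/p)$.

Finally, $\log(1/p)\sim\log(n/s)$ and $t\le3v$. Hence $3n\gamma^2\nu\le(36+o(1))\,c\,h^4/\sigma^4$. For small $c$, the total variation distance to $P_{S'}$ is eventually at most $\epsilon$. Since $v<t\le3v$, validity gives $\alpha\ge(1-o(1))(\pi(v)-\epsilon)$. ∎

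## F Proof of Theorem 7

We construct two models that satisfy Assumption 2 and imitate $P_\emptyset$. In both, $Z$ is fresh. Write $\Delta=\|\beta\|_1/m$.

*First model.* Draw $\theta_j\sim\mathrm{Bernoulli}(1/m)$ independently. Let $A_j=Z$ if $\theta_j=1$, and let $A_j$ be fresh otherwise. Set $Y(\mathbf a)=Z-\sum_j\theta_ja_j+\varepsilon$. With probability at least $1/e$, exactly one $\theta_j$ is nonzero. Given this event, the data have law $P_\emptyset$ and $\Delta=1/m$.

*Second model.* Draw independent uniform signs $\theta_j$, and let $\lambda=c_1\sqrt{m/n}$ with $c_1\le1/2$. With fresh $G_j$, set
$$A_j=\sqrt{\lambda/m}\;\theta_jZ+G_j,\qquad Y(\mathbf a)=\sqrt{1+\lambda}\,Z-\sqrt{\frac\lambda{m(1+\lambda)}}\sum_j\theta_ja_j .$$
Then $Y=\sqrt{1+\lambda}\,(Z-\mathbb E[Z\mid\mathbf A,\theta])$ is standard Gaussian and independent of $(\mathbf A,\theta)$. The rows of $\mathbf A$ have covariance $\mathrm{Id}+(\lambda/m)\theta\theta^\top$. By (13) and (14), $1+\chi^2\le(1-2c_1^2)^{-1/2}$. Choose $c_1$ so that the total variation distance to $P_\emptyset$ is at most $\alpha$. Here $\Delta\ge\sqrt{c_1/2}\,(mn)^{-1/4}$.

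*Conclusion.* Consider $P_\emptyset$, the first model on its stated event, and the second model. In each, $\|A_j\|\ge\|Y^{(j)}\|/2$ for all $j$ with probability tending to one. Coverage then implies $\|\tilde\beta-\beta\|_1/m\le2\tilde r$.

Use whichever model has the larger $\Delta$, and let
$$\mathcal B=\{\tilde r<\Delta/4,\ \ \|\tilde\beta\|_1/m\le2\tilde r\}.$$
On $\mathcal B$ we have $\|\tilde\beta-\beta\|_1/m>2\tilde r$ in that model. So in either case $P_\emptyset(\mathcal B)\le e\alpha+o(1)$. Under $P_\emptyset$ we have $\beta=0$, and coverage gives
$$P_\emptyset(\tilde r<\Delta/4)\le P_\emptyset(\mathcal B)+\alpha+o(1)\le4\alpha+o(1).\qquad∎$$
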